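\documentclass[12pt,leqno]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\par\medskip\refstepcounter{Theorem}\noindent{\it Remark \theTheorem.}}{\par\medskip}
\newenvironment{Examples}{\par\medskip\refstepcounter{Theorem}\noindent{\it Examples \theTheorem.}}{\par\medskip}

\newcommand*{\NN}{{\mathbb N}}
\newcommand*{\RR}{{\mathbb R}}
\newcommand*{\ZZ}{{\mathbb Z}}
\newcommand*{\B}{{\mathcal B}}
\newcommand*{\D}{{\mathcal D}}
\newcommand*{\F}{{\mathcal F}}
\newcommand*{\HH}{{\mathcal H}}
\newcommand*{\I}{{\mathcal I}}
\newcommand*{\N}{{\mathcal N}}
\newcommand*{\PP}{{\mathcal P}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\eop}{\hfill$\Box$\par\medskip}

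\begin{document}

\begin{center}\Large\bf
On the joint limit laws of stationary\\
forward and reversed martingale differences
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{\it Abstract}\bigskip

We consider stationary, ergodic, square integrable random vectors of which some components are martingale differences and the others are reversed martingale differences, for the filtrations generated by the whole vector. We characterize all possible limit laws of the partial sums normalized by $\sqrt n$. Each of them occurs for a Bernoulli shift in which either group of components is i.i.d. with an arbitrarily prescribed standardized distribution. The limits need not be normal or symmetric. Even for asymptotically uncorrelated groups, a bounded continuous test function always obeys the central limit theorem only if it is a sum of functions of the two groups taken separately.
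\bigskip

\section{\large Introduction}
\label{Section:Introduction}

The normalized partial sums of a stationary, ergodic and square integrable martingale difference sequence in $\RR^d$ converge mixing to a normal law. H\"ausler and Luschgy obtain this in \cite{HL}, Corollary~3.3, from a theorem which they prove by the Cram\'er-Wold device. After their Corollary~3.4 they note that reversed martingale differences can be treated alike. In both results all $d$ components run in the same direction of time. We determine what remains if they do not. The forward components and the reversed components then each satisfy a mixing central limit theorem, but linear combinations of the two need not be martingale differences in either direction. We show that their joint asymptotic behaviour is subject to two restrictions and to no others: every limit is a coupling, with stationary increments, of a forward and a reversed Brownian motion, and the laws at different sample sizes are compatible with Brownian scaling. We also construct enough such couplings to show that the two separate central limit theorems cannot be extended to any further bounded continuous test function.
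\smallskip

Sums of a forward and a reversed martingale are a standard tool for maximal inequalities and tightness; see \cite{LZ}, \cite{Wu} and \cite{LPP}. We know of no earlier description of the possible joint limits. The closest question is that of the limit laws for stationary fields of martingale differences, which are normal variance mixtures and may be non-normal under ergodicity; see \cite{GLV} and \cite{Volny26}. For ergodic sequences without any martingale property, every law on the line is a limit of suitably normalized sums \cite{TW}; see \cite{AW} for positive sequences and \cite{Volny90} for limits along subsequences. As in \cite{AW}, our construction proceeds by successive rare modifications on longer and longer time scales. The difficulty here is that every modification has to preserve both martingale properties exactly.
\smallskip

We use the following notation. Fix $p,q\in\NN$ and put $d=p+q$. Let $Z=(Z_k)_{k\in\ZZ}$ be a sequence of random vectors $Z_k=(X_k,Y_k)$ in $\RR^p\times\RR^q$ on $(\Omega,\F,P)$, and set $\F_k=\sigma(Z_j,j\leq k)$ and $\HH_k=\sigma(Z_j,j\geq k)$. We call $Z$ a \textit{standard FR-sequence} (forward-reversed) if it is stationary, ergodic and square integrable with $E(X_0X_0^T)=I_p$, $E(Y_0Y_0^T)=I_q$ and
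\begin{equation}
E(X_k|\F_{k-1})=0\quad\text{and}\quad E(Y_k|\HH_{k+1})=0\quad\text{for all }k\,.\tag{FR}\label{cond:FR}
\end{equation}
The two covariance conditions are only a normalization. The letters $\mu$ and $\nu$ always denote centered distributions on $\RR^p$ and $\RR^q$ with covariance matrices $I_p$ and $I_q$. We call $Z$ a \textit{$(\mu,\nu)$-sequence} if for all $k$
\begin{equation}
\begin{split}
&X_k\text{ has distribution }\mu\text{ and is independent of }\F_{k-1}\,,\\
&Y_k\text{ has distribution }\nu\text{ and is independent of }\HH_{k+1}\,.
\end{split}\tag{I}\label{cond:I}
\end{equation}
In this case $(X_j)_{j\geq k}$ is i.i.d. and independent of $\F_{k-1}$, and $(Y_j)_{j\leq k}$ is i.i.d. and independent of $\HH_{k+1}$. A \textit{Bernoulli shift} is a sequence of the form $Z_k=\Phi((\zeta_{k+j})_{j\in\ZZ})$ with i.i.d. $\zeta_j$ and measurable $\Phi$. Bernoulli shifts are stationary and ergodic. Hence a \textit{Bernoulli $(\mu,\nu)$-sequence}, that is, a Bernoulli shift satisfying \eqref{cond:I}, is a standard FR-sequence.
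\smallskip

Let $C$ be the space of continuous $w:[0,\infty)\to\RR^d$ with $w(0)=0$. Locally uniform convergence is metrized by $|w-w'|_*$, where
\[
|w|_*=\sum_{T=1}^\infty2^{-T}\Bigl(1\wedge\sup_{t\leq T}\lVert w(t)\rVert\Bigr)
\]
and $\lVert\cdot\rVert$ is the Euclidean norm. For laws $Q,Q'$ on $C$ let $\rho(Q,Q')$ be the supremum of $|\int f\,dQ-\int f\,dQ'|$ over all $1$-Lipschitz functions $f$. The law of a random element $W$ is written $P^W$. For $n\in\NN$ and $c>0$ put
\[
S_nZ(t)=\frac1{\sqrt n}\int_0^{nt}Z_{\lceil u\rceil}\,du\qquad\text{and}\qquad\Theta_cw(t)=\frac{w(ct)}{\sqrt c}\,,
\]
and let $\Theta_cQ$ be the image of $Q$ under $\Theta_c$. Thus $S_nZ(1)=n^{-1/2}\sum_{k=1}^nZ_k$ and $S_mZ=\Theta_{m/n}S_nZ$. Convergence in distribution is called \textit{mixing} if it holds with the same limit under $P(\,\cdot\,|F)$ for every $F\in\F$ with $P(F)>0$; see \cite{HLbook}.
\smallskip

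Finally, $\PP$ is the set of laws of $C$-valued processes $W=(U,V)$ with stationary increments such that for all $0\leq s<t$
\begin{equation}
\begin{split}
&U_t-U_s\text{ has law }N(0,(t-s)I_p)\text{ and is independent of }(W_u)_{u\leq s}\,,\\
&V_t-V_s\text{ has law }N(0,(t-s)I_q)\text{ and is independent of }(W_u-W_t)_{u\geq t}\,.
\end{split}\tag{B}\label{cond:B}
\end{equation}
Let $\PP_*=\{Q\in\PP:\Theta_cQ=Q\text{ for all }c>0\}$ be the set of its self-similar elements, and let $\Lambda=\{P^{W_1}:P^W\in\PP_*\}$.
\smallskip

Section~\ref{Section:Main} contains the characterization of all possible asymptotic behaviours of $S_nZ$, and Section~\ref{Section:Limits} its consequences for limit laws. The two constructions behind it are stated in Section~\ref{Section:Tools} and carried out in Section~\ref{Section:Proofs}. In Section~\ref{Section:Application} we show how large $\Lambda$ is; we do not obtain an explicit parametrization of this set. Elementary properties of $\rho$ and $\PP$, among them compactness and convexity of $\PP$, are collected in the appendix and used freely.

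\section{\large Main results}
\label{Section:Main}

We begin with the restriction which \eqref{cond:FR} imposes on the limits.

\begin{Theorem}
\label{Theorem:Necessity}
Let $Z$ be a standard FR-sequence. Then $\rho(P^{S_nZ},\PP)\to0$ as $n\to\infty$. If $S_nZ$ converges in distribution along a subsequence, then this convergence is mixing.
\end{Theorem}

\textit{Proof. Step 1.} Each coordinate of $X$ satisfies the invariance principle for stationary ergodic square integrable martingale differences; see \cite{Billingsley}, Theorem~23.1. So does each coordinate of $(Y_{-k})_{k\in\ZZ}$. By stationarity, the partial sum process of $Y$ on $[0,T]$, $T\in\NN$, is distributed as the image of that of $(Y_{-k})$ under $w\mapsto w(T)-w(T-\cdot)$. Hence $(S_nZ)_{n\geq1}$ is tight.
\smallskip

\textit{Step 2.} For $x\in\RR^p$ let $\psi_n=\exp(i\langle x,n^{-1/2}\sum_{k=1}^nX_k\rangle)-\exp(-\lVert x\rVert^2/2)$. We claim that
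\begin{equation}
\label{eq:conditional}
E(\psi_n|\F_0)\to0\quad\text{in }L_1\,.
\end{equation}
Let $F_n\in\F_0$ be arbitrary, let $N_1,N_2,\ldots$ be i.i.d. with law $N(0,I_p)$ and independent of $Z$, and put $X_{nk}=n^{-1/2}(1_{F_n}X_k+1_{F_n^c}N_k)$ for $1\leq k\leq n$. This is a martingale difference array for the $\sigma$-fields $\F_k\vee\sigma(N_1,\ldots,N_k)$. The ergodic theorem gives $\sum_kX_{nk}X_{nk}^T\to I_p$ almost surely, and square integrability gives $\sum_kE(\lVert X_{nk}\rVert1_{\{\lVert X_{nk}\rVert\geq\eps\}})\to0$ for every $\eps>0$. By Theorem~2.1 of \cite{HL} these two conditions imply that $\sum_kX_{nk}$ converges in distribution to $N(0,I_p)$. In terms of characteristic functions this says $E(1_{F_n}\psi_n)\to0$. Since the $F_n$ are arbitrary, \eqref{eq:conditional} follows.

Now let $W$ be a limit in distribution of $S_nZ$ along a subsequence, let $0\leq s<t$, and put $k=\lceil ns\rceil$. For each $u\geq0$, the vector $S_nZ(s+u)-S_nZ(s)$ differs from $n^{-1/2}\sum_{j=1}^{\lfloor nu\rfloor}Z_{k+j}$ by $O(n^{-1/2})$ in $L_2$. Therefore $W$ has stationary increments. Moreover $(S_nZ(u))_{u\leq s}$ is $\F_k$-measurable, so that \eqref{eq:conditional} and stationarity yield
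\begin{equation}
\label{eq:linear}
E\bigl(h((W_u)_{u\leq s})\,e^{i\langle x,U_t-U_s\rangle}\bigr)=e^{-(t-s)\lVert x\rVert^2/2}\,E\,h((W_u)_{u\leq s})
\end{equation}
for all bounded continuous $h$ and all $x$. This is the first line of \eqref{cond:B}. The second line follows in the same way from \eqref{eq:conditional} for the sequence $(Y_{-k},X_{-k})_{k\in\ZZ}$, because $(S_nZ(u)-S_nZ(t))_{u\geq t}$ is $\HH_{\lfloor nt\rfloor+1}$-measurable. Thus $P^W\in\PP$, and with Step~1 the first assertion is proven.
\smallskip

\textit{Step 3.} The second assertion is a version of Eagleson's theorem \cite{Eagleson}. Let $\vartheta Z=(Z_{k+1})_{k\in\ZZ}$. Since $n^{-1/2}\max_{1\leq k\leq n}\lVert Z_k\rVert\to0$ in probability, we have $|S_n\vartheta Z-S_nZ|_*\to0$ in probability. For Lipschitz $f$ and square integrable $h(Z)$ it follows that
\[
E\bigl((h(\vartheta Z)-h(Z))f(S_nZ)\bigr)=E\bigl(h(\vartheta Z)(f(S_nZ)-f(S_n\vartheta Z))\bigr)\to0\,.
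\]
By ergodicity the differences $h(\vartheta Z)-h(Z)$ are dense among the centered square integrable functions of $Z$. Approximating $P(F|Z)-P(F)$ by them, we see that the covariance of $1_F$ and $f(S_nZ)$ tends to zero for every $F\in\F$.\eop

The next theorem is the main result. Apart from Theorem~\ref{Theorem:Necessity}, the identity $S_{2n}Z=\Theta_2S_nZ$ is the only constraint. Nothing is lost by looking at $n=2^j$, since the other $S_nZ$ are obtained by applying $\Theta_c$ with $1<c<2$.

\begin{Theorem}
\label{Theorem:Main}
For any sequence $(Q_j)_{j\geq0}$ of laws on $C$ the following are equivalent.
\smallskip

{\rm(i)} There is a standard FR-sequence $Z$ with $\rho(P^{S_{2^j}Z},Q_j)\to0$.

{\rm(ii)} $\rho(Q_j,\PP)\to0$ and $\rho(\Theta_2Q_j,Q_{j+1})\to0$.

{\rm(iii)} For all $\mu,\nu$ there is a Bernoulli $(\mu,\nu)$-sequence $Z$ with $\rho(P^{S_{2^j}Z},Q_j)\to0$.
\end{Theorem}

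\textit{Proof.} If a sequence of laws approaches $\PP$, then its union with $\PP$ is compact, and $\Theta_2$ is uniformly continuous on compact sets. Hence (ii) is not affected if $Q_j$ is replaced by $Q_j'$ with $\rho(Q_j,Q_j')\to0$. Together with Theorem~\ref{Theorem:Necessity} this proves (i)\,$\Rightarrow$\,(ii). The implication (iii)\,$\Rightarrow$\,(i) is trivial. For (ii)\,$\Rightarrow$\,(iii) we may assume $Q_j\in\PP$ for all $j$. We will use the subsequent Propositions~\ref{Proposition:Approx} and~\ref{Proposition:Splice}.
\smallskip

\textit{Step 1.} By uniform continuity and induction on $l$, for each fixed $\ell$
\[
e(J,\ell):=\sup_{j\geq J}\,\max_{0\leq l\leq\ell}\rho(\Theta_{2^l}Q_j,Q_{j+l})\to0\quad\text{as }J\to\infty\,.
\]
Put $j_0=0$, $\ell_0=1$ and $j_{i+1}=j_i+\ell_i$. Put $\ell_{i+1}=\ell_i+1$ if $e(j_{i+1},2\ell_i+3)\leq1/(\ell_i+1)$, and $\ell_{i+1}=\ell_i$ otherwise. Then $\ell_i\uparrow\infty$, $j_{i+2}-j_i\leq2\ell_i+1$, and $e(j_i,2\ell_i+1)\leq1/\ell_i$ for all $i$.

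Apply Proposition~\ref{Proposition:Approx} to $\Theta_{2^{-j_i}}Q_{j_i}\in\PP$ with $n_1=2^{j_{i+2}}$ and with an accuracy which tends to zero so slowly that $n_0\leq2^{j_i}$ for large $i$. This gives Bernoulli $(\mu,\nu)$-sequences $A^{(i)}$, $i\geq0$, with
\begin{equation}
\label{eq:delta}
\delta_i:=\max_{j_i\leq j\leq j_{i+2}}\rho\bigl(P^{S_{2^j}A^{(i)}},Q_j\bigr)\to0\quad\text{as }i\to\infty\,.
\end{equation}
We build them from independent i.i.d. sequences.
\smallskip

\textit{Step 2.} Let $Z^{(0)}=A^{(0)}$. For $i\geq1$ let $Z^{(i)}$ be the sequence which Proposition~\ref{Proposition:Splice} produces, using a new independent i.i.d. sequence, from $Z'=Z^{(i-1)}$ and $Z''=A^{(i)}$ with the parameters
\[
\alpha_i=2^{j_i/2+\ell_i/6},\qquad\beta_i=2^{j_i/2+\ell_i/3},\qquad\eps_i=4^{-j_{i+2}}\,.
\]
Since $\sum_i1/\alpha_i<\infty$, part (a) of that proposition and the Borel-Cantelli lemma show that for each $k$ the sequence $(Z_k^{(i)})_{i\geq0}$ is almost surely eventually constant. Call its limit $Z_k$. Condition \eqref{cond:I} concerns only finite-dimensional distributions and passes to the limit. The countably many independent i.i.d. sequences used can be combined into one. Hence $Z$ is a Bernoulli $(\mu,\nu)$-sequence.
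\smallskip

\textit{Step 3.} Let $i\geq2$, $j_i\leq j\leq j_{i+1}$ and $n=2^j$. By Proposition~\ref{Proposition:Splice}~(b) and \eqref{eq:delta},
\[
\rho\bigl(P^{S_nZ^{(i-1)}},Q_j\bigr)\leq\delta_{i-1}+2^{1-j_{i+1}}+d\,2^{-\ell_{i-1}/6}=:\delta_i'\,.
\]
By part (c), \eqref{eq:delta} and convexity of $\rho$,
\[
\rho\bigl(P^{S_nZ^{(i)}},Q_j\bigr)\leq\max(\delta_i',\delta_i)+2^{1-j_{i+2}}+\frac{144\,d}{\ell_i\log2}\,.
\]
By part (a), applied to all later stages,
\[
E\bigl|S_nZ-S_nZ^{(i)}\bigr|_*\leq\sum_{l>i}\Bigl(2^{1-j_{l+2}}+12\,d\,2^{-\ell_i/6}\,2^{-(j_l-j_{i+1})/2}\Bigr)\,.
\]
The three right-hand sides do not depend on $j$ and tend to zero as $i\to\infty$. Therefore $\rho(P^{S_{2^j}Z},Q_j)\to0$.\eop

\begin{Remark}
The sequence in (iii) cannot in general be chosen strongly mixing in the sense of Rosenblatt. Under strong mixing, the increments of any limit $W$ over disjoint closed intervals are independent. Then $W$ is a continuous centered process with stationary independent increments, hence Gaussian, whereas $\PP_*$ contains non-Gaussian laws; see Section~\ref{Section:Application}.
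\end{Remark}

\section{\large Limit laws}
\label{Section:Limits}

We first specialize Theorem~\ref{Theorem:Main} to convergence along the whole sequence.

\begin{Corollary}{\rm(}Functional limits{\rm)}
\label{Corollary:Functional}
If $Z$ is a standard FR-sequence and $P^{S_nZ}\to Q$ weakly, then $Q\in\PP_*$. Conversely, for every $Q\in\PP_*$ and all $\mu,\nu$ there is a Bernoulli $(\mu,\nu)$-sequence $Z$ with $S_nZ\to Q$ mixing as $n\to\infty$.
\end{Corollary}

\textit{Proof.} If $P^{S_nZ}\to Q$, then $Q\in\PP$ by Theorem~\ref{Theorem:Necessity}. From $S_{cn}Z=\Theta_cS_nZ$ we get $\Theta_cQ=Q$ for $c\in\NN$, hence for rational $c$, hence for all $c>0$. Conversely, let $Q\in\PP_*$ and apply Theorem~\ref{Theorem:Main} with $Q_j=Q$. Write $n=c_n2^{j(n)}$ with $1\leq c_n<2$. Along any subsequence on which $c_n\to c$ we have $P^{S_nZ}=\Theta_{c_n}P^{S_{2^{j(n)}}Z}\to\Theta_cQ=Q$. The convergence is mixing by Theorem~\ref{Theorem:Necessity}.\eop

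The next corollary takes the place of the ergodic case of Corollary~3.3 in \cite{HL} when both directions of time are present.

\begin{Corollary}{\rm(}Limits of the normalized sums{\rm)}
\label{Corollary:Sums}
If $Z$ is a standard FR-sequence and $n^{-1/2}\sum_{k=1}^nZ_k$ converges in distribution to $\lambda$, then $\lambda\in\Lambda$. Conversely, for every $\lambda\in\Lambda$ and all $\mu,\nu$ there is a Bernoulli $(\mu,\nu)$-sequence $Z$ with
\[
\frac1{\sqrt n}\sum_{k=1}^nZ_k\to\lambda\quad\text{mixing as }n\to\infty\,.
\]
\end{Corollary}

\textit{Proof.} The converse part follows from Corollary~\ref{Corollary:Functional}. For the first part let $Q\in\PP$ be a limit point of $P^{S_nZ}$. For each $c>0$ the vectors $c^{-1/2}S_nZ(c)$ converge in distribution to $\lambda$, so that $\Theta_cQ$ has the marginal $\lambda$ at time one. The same holds for the averages $\overline Q_a=a^{-1}\int_0^a\Theta_{e^u}Q\,du\in\PP$. Since $\rho(\Theta_c\overline Q_a,\overline Q_a)\leq|\log c|/a$, any limit point of $\overline Q_a$ as $a\to\infty$ lies in $\PP_*$, and its marginal at time one is $\lambda$.\eop

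At the other extreme, a single sequence can have all the limit points which Theorem~\ref{Theorem:Necessity} permits.

\begin{Corollary}{\rm(}A universal sequence{\rm)}
\label{Corollary:Universal}
For all $\mu,\nu$ there is a Bernoulli $(\mu,\nu)$-sequence $Z$ such that every $Q\in\PP$ is the mixing limit of a subsequence of $(S_nZ)_{n\geq1}$.
\end{Corollary}

\textit{Proof.} Let $(\Pi_i)_{i\geq0}$ run infinitely often through each element of a countable dense subset of $\PP$. For $i^2\leq j\leq(i+1)^2$ put $t=(j-i^2)/(2i+1)$ and
\[
Q_j=(1-t)\,\Theta_{2^{j-i^2}}\Pi_i+t\,\Theta_{2^{j-(i+1)^2}}\Pi_{i+1}\in\PP\,.
\]
Then $Q_{i^2}=\Pi_i$, and $\rho(\Theta_2Q_j,Q_{j+1})\leq1/(2i+1)$ for $i^2\leq j<(i+1)^2$. Now apply Theorems~\ref{Theorem:Main} and~\ref{Theorem:Necessity}.\eop

\section{\large Approximation and splicing}
\label{Section:Tools}

Here we state the two tools used for Theorem~\ref{Theorem:Main}. The first imitates an arbitrary element of $\PP$ on a finite range of scales. It matters that the lower end of this range does not depend on the element.

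\begin{Proposition}
\label{Proposition:Approx}
For every $0<\delta\leq1$ there is $n_0=n_0(\delta,\mu,\nu)$ with the following property. For every $Q\in\PP$ and $n_1\in\NN$ there is a Bernoulli $(\mu,\nu)$-sequence $A$ with
\[
\rho(P^{S_nA},\Theta_nQ)\leq\delta\quad\text{for all }n_0\leq n\leq n_1\,.
\]
\end{Proposition}

The second tool splices two $(\mu,\nu)$-sequences into one which looks like the first on small scales and like the second on large scales. It rests on the following map, which is the transition of a guided or lifted Metropolis walk; see \cite{Gustafson} and \cite{DHN}. We use it in the manner of Burke's theorem \cite{Burke}, by which the past output of a stationary M/M/1 queue is independent of its present state.

\begin{Lemma}
\label{Lemma:Switch}
Let $\kappa$ be a distribution on $\RR^m$, let $K=[0,M]^m$ with $M>0$, and let $\upsilon$ be the uniform distribution on $K$. The map
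\[
\phi(r,y',y'')=\begin{cases}(r+y'-y'',\,y',\,y'')&\text{if }r+y'-y''\in K\,,\\(r,\,y'',\,y')&\text{otherwise}\end{cases}
\]
on $K\times\RR^m\times\RR^m$ preserves $\upsilon\otimes\kappa\otimes\kappa$. If $(\tilde r,y)$ are the first two entries of $\phi(r,y',y'')$, then $y=y''+\tilde r-r$.
\end{Lemma}

Thus $y$ equals $y'$ unless $r$ is near the boundary of $K$, while $y-y''$ is always an increment of a bounded quantity. For two sequences on one probability space we write $\Delta_n(Z,Z')=E|S_nZ-S_nZ'|_*$.

\begin{Proposition}
\label{Proposition:Splice}
Let $Z'$ and $Z''$ be independent $(\mu,\nu)$-sequences, let $0<\alpha<\beta$ and $0<\eps<1$. There is a $(\mu,\nu)$-sequence $Z$, obtained by a measurable shift-equivariant map from $Z'$, $Z''$ and an i.i.d. sequence independent of $(Z',Z'')$, such that for all $k\in\ZZ$ and $n\in\NN$
\smallskip

{\rm(a)} $P(Z_k\neq Z_k')\leq6d/\alpha$ and $\Delta_n(Z,Z')\leq2\eps n+12d\sqrt n/\alpha$,
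\smallskip

{\rm(b)} $\Delta_n(Z,Z'')\leq2\eps n+d\beta/\sqrt n$,
\smallskip

{\rm(c)} $\rho(P^{S_nZ},Q)\leq2\eps n+24d/\log(\beta/\alpha)$ for some convex combination $Q$ of $P^{S_nZ'}$ and $P^{S_nZ''}$.
\end{Proposition}

Part (c) controls the scales between those covered by (a) and (b). Without it we would obtain limits along subsequences only.

\section{\large Proofs of the results of Section~\ref{Section:Tools}}
\label{Section:Proofs}

In both constructions we declare the integers, independently of each other and of everything else, to be \textit{cuts} with probability $\eps$. Consecutive cuts $a<b$ bound a \textit{segment} $\{a+1,\ldots,b\}$. The set $\{1,\ldots,n\}$ lies in one segment except on an event of probability at most $\eps(n-1)$. If \eqref{cond:I} holds conditionally on some random element, then it holds unconditionally, because $\mu$ and $\nu$ are fixed. We also use $\sum_T2^{-T}\sqrt T\leq\sum_T2^{-T}T=2$.
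\medskip

\textit{Proof of Proposition~\ref{Proposition:Approx}. Step 1.} Put $\gamma=\delta/48$. Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance; see \cite{Villani}, Theorem~6.9. Apply this to the classical central limit theorem for $\mu$ and $\nu$, and represent conditional distributions by means of a uniform variable (\cite{Kallenberg}, Lemma~3.22). We obtain $m\in\NN$ and measurable maps
\[
F:\RR^p\times[0,1]\to(\RR^p)^m,\qquad G:\RR^q\times[0,1]\to(\RR^q)^m
\]
with the following properties. If $\xi$ has law $N(0,mI_p)$ and $\omega$ is uniform and independent of $\xi$, then $F(\xi,\omega)$ has law $\mu^{\otimes m}$ and $E\lVert\sum_{l=1}^mF_l(\xi,\omega)-\xi\rVert^2\leq m\gamma^2$. The same holds for $G$ with $q$ and $\nu$.

Let $W=(U,V)$ have law $Q$, and let $\omega_i,\omega_i'$, $i\geq1$, be independent uniform variables independent of $W$. Put $\xi_i=U_{im}-U_{(i-1)m}$, $\eta_i=V_{im}-V_{(i-1)m}$ and $\zeta_i=(\xi_i,\eta_i,\omega_i,\omega_i')$. Define $Z^\circ=(X_k^\circ,Y_k^\circ)_{k\geq1}$ on the $i$-th block $(i-1)m<k\leq im$ by
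\[
(X_k^\circ)_k=F(\xi_{i+1},\omega_{i+1})\,,\qquad(Y_k^\circ)_k=G(\eta_i,\omega_i')\,.
\]
The shift by one block makes $Z^\circ$ satisfy \eqref{cond:I} on the index set $\NN$. Indeed, let $k$ lie in the $i$-th block. Then $(Z_j^\circ)_{j<k}$ is a function of $(\zeta_l)_{l\leq i}$ and of those entries of $F(\xi_{i+1},\omega_{i+1})$ which precede $X_k^\circ$. By \eqref{cond:B}, $F(\xi_{i+1},\omega_{i+1})$ is independent of $(\zeta_l)_{l\leq i}$, and its entries are i.i.d. Likewise $(Z_j^\circ)_{j>k}$ is a function of $(\zeta_l)_{l>i}$ and of the entries of $G(\eta_i,\omega_i')$ which follow $Y_k^\circ$, and $G(\eta_i,\omega_i')$ is independent of $(\zeta_l)_{l>i}$.
\smallskip

\textit{Step 2.} Let $D(u)=\int_0^uX^\circ_{\lceil v\rceil}\,dv-U_u$, and let $e_i$ be the sum of the $X_k^\circ$ over the $i$-th block minus $\xi_{i+1}$. The $e_i$ are i.i.d. and centered with $E\lVert e_i\rVert^2\leq m\gamma^2$. For $im\leq u<(i+1)m$ we have
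\[
\Bigl\lVert D(u)+U_m-\sum_{l=1}^ie_l\Bigr\rVert\leq H_i:=\sum_{k=im+1}^{(i+1)m}\lVert X_k^\circ\rVert+\sup_{im\leq v\leq(i+1)m}\lVert U_{(i+1)m}-U_v\rVert\,.
\]
The $H_i$ are square integrable, and their law depends neither on $i$ nor on $Q$. Let $s\geq0$, $n\geq m$ and $T\geq1$ be integers. As $u$ runs through $[s,s+nT]$, the index $i=\lfloor u/m\rfloor$ increases by at most $nT/m+1$ and takes at most $3nT$ values. For the maximum over these values,
\[
E\max_iH_i^2\leq nT\kappa_n^2\,,\quad\text{where}\quad\kappa_n^2=n^{-1/2}+3E\bigl(H_0^21_{\{H_0^2>\sqrt n\}}\bigr)\to0\,.
\]
Doob's inequality now gives
\[
E\sup_{s\leq u\leq s+nT}\lVert D(u)-D(s)\rVert\leq2\gamma\sqrt{nT+m}+2\kappa_n\sqrt{nT}\leq(3\gamma+2\kappa_n)\sqrt{nT}\,.
\]
The same argument, without the shift by one block, applies to $Y^\circ$ and $V$; we let $\kappa_n$ denote the larger of the two null sequences. The process $t\mapsto n^{-1/2}(W_{s+nt}-W_s)$ has law $\Theta_nQ$. Hence, with $Z^{\circ}_{s+\cdot}=(Z^\circ_{s+k})_{k\geq1}$,
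\begin{equation}
\label{eq:uniform}
\rho\bigl(P^{S_nZ^\circ_{s+\cdot}},\Theta_nQ\bigr)\leq4(3\gamma+2\kappa_n)\leq\frac\delta2
\end{equation}
for all $s\geq0$ and $n\geq n_0$, where $n_0$ depends only on $\delta$, $\mu$ and $\nu$.
\smallskip

\textit{Step 3.} Take cuts with $\eps=\delta/(4n_1)$ and independent copies $Z^{\circ,a}$, $a\in\ZZ$, of $Z^\circ$. On the segment $\{a+1,\ldots,b\}$ put $A_k=Z_{k-a}^{\circ,a}$. Then $A$ is a Bernoulli shift. Given the cuts, it is a concatenation of independent strings which satisfy \eqref{cond:I}, so it satisfies \eqref{cond:I}. Let $a$ be the last cut which is at most $0$, and put $A_k'=Z^{\circ,a}_{k-a}$ for all $k\geq1$. Conditioning on $a$ and using \eqref{eq:uniform}, we get $\rho(P^{S_nA'},\Theta_nQ)\leq\delta/2$ for $n\geq n_0$. Finally, $\Delta_n(A,A')\leq\sum_T2^{-T}\eps nT\leq\delta/2$ for $n\leq n_1$.\eop

\textit{Proof of Lemma~\ref{Lemma:Switch}.} Let $B$ and $B'$ be the subsets of $K\times\RR^m\times\RR^m$ on which $r+y'-y''\in K$ and $r+y''-y'\in K$, respectively. On $B$ the map $\phi$ translates $r$ for fixed $(y',y'')$, so it is a measure preserving bijection of $B$ onto $B'$. On the complement of $B$ it exchanges $y'$ and $y''$, so it is a measure preserving bijection onto the complement of $B'$. The last assertion is immediate in both cases.\eop

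\textit{Proof of Proposition~\ref{Proposition:Splice}. Step 1.} Take cuts with probability $\eps$. Attach to each integer, independently, a size whose logarithm is uniform on $[\log\alpha,\log\beta]$ and a uniform point of $[0,1]^d$. On the segment $\{a+1,\ldots,b\}$ let $M$ be the size attached to $b$. Multiplying the point attached to $b$ by $M$, we obtain starting values $\widetilde R_b$ and $R_a$ which, given $M$, are independent and uniform on $[0,M]^p$ and $[0,M]^q$. With the maps $\phi$ for these cubes define, for $a<k\leq b$,
\begin{equation}
\label{eq:recursion}
(R_k,Y_k,\,\cdot\,)=\phi(R_{k-1},Y_k',Y_k'')\,,\qquad(\widetilde R_{k-1},X_k,\,\cdot\,)=\phi(\widetilde R_k,X_k',X_k'')\,,
\end{equation}
where the third entries are discarded. The variables $R_k$ and $\widetilde R_k$ are local to the segment. The recursion for the reversed components runs forward in time, and the recursion for the forward components runs backward. The construction of $Z=(X,Y)$ is measurable and shift-equivariant.
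\smallskip

\textit{Step 2.} We verify \eqref{cond:I} conditionally on all cuts and sizes. Fix $k$ in the segment $\{a+1,\ldots,b\}$. The sequences $Y'$ and $Y''$ are independent and i.i.d. Hence Lemma~\ref{Lemma:Switch} and induction show that $R_k$ is uniform, $Y_k$ has law $\nu$, and the two are independent. The pair $(R_k,Y_k)$ is a function of $R_a$ and $(Y_j',Y_j'')_{a<j\leq k}$. By \eqref{cond:I} for $Z'$ and $Z''$ it is therefore independent of the $\sigma$-field $\B$ generated by $(Z_j',Z_j'')_{j>k}$ and all starting values other than $R_a$. Consequently $Y_k$ is independent of $\sigma(R_k)\vee\B$.

For $k<j\leq b$, the vector $Y_j$ is a function of $R_k$ and $(Y_l',Y_l'')_{k<l\leq j}$, and $X_j$ is a function of $\widetilde R_b$ and $(X_l',X_l'')_{j\leq l\leq b}$. For $j>b$ the vector $Z_j$ is $\B$-measurable. So $(Z_j)_{j>k}$ is measurable for $\sigma(R_k)\vee\B$, which proves the second line of \eqref{cond:I}. Reversing time and exchanging the roles of $X$ and $Y$ exchanges the two recursions in \eqref{eq:recursion}, so the first line holds as well.
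\smallskip

\textit{Step 3.} Still conditionally on cuts and sizes, suppose that $\{1,\ldots,N\}$ lies in one segment, of size $M$. By Lemma~\ref{Lemma:Switch} the differences $Z_k-Z_k''$ telescope, so that
\begin{equation}
\label{eq:large}
\max_{k\leq N}\Bigl\lVert\sum_{j=1}^k(Z_j-Z_j'')\Bigr\rVert\leq\sqrt d\,M\,.
\end{equation}
We have $Y_k=Y_k'$ for $1\leq k\leq N$ if $R_0+\sum_{j=1}^k(Y_j'-Y_j'')$ stays in the cube for these $k$. Here $R_0$ is uniform and independent of the sums. By Doob's inequality, the maximum modulus of each coordinate of the sums has expectation at most $2\sqrt{2N}$. Thus a given coordinate leaves $[0,M]$ with probability at most $4\sqrt{2N}/M$. The same argument, started from $\widetilde R_N$, applies to $X$. Hence, under the conditioning,
\begin{equation}
\label{eq:small}
P(Z_k\neq Z_k'\text{ for some }1\leq k\leq N)\leq6d\sqrt N/M\,.
\end{equation}
For $N=1$ this gives the first bound in (a) at $k=1$, and the argument is the same for any other $k$.

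Now let $M$ be the size of the segment containing $1$. It is independent of the cuts and of $(Z',Z'')$, and $\log M$ is uniform on $[\log\alpha,\log\beta]$. Using \eqref{eq:small} and \eqref{eq:large} with $N=nT$ and summing over $T$, we find
\begin{align*}
E\bigl(|S_nZ-S_nZ'|_*\,\big|\,M\bigr)&\leq2\eps n+12d\sqrt n/M\,,\\
E\bigl(|S_nZ-S_nZ''|_*\,\big|\,M\bigr)&\leq2\eps n+dM/\sqrt n\,.
\end{align*}
This proves (a) and (b). For (c) let $\widehat W=S_nZ'$ if $M>\sqrt n$ and $\widehat W=S_nZ''$ otherwise. By independence, $P^{\widehat W}$ is a convex combination of $P^{S_nZ'}$ and $P^{S_nZ''}$, and
\begin{align*}
E|S_nZ-\widehat W|_*&\leq2\eps n+12d\,E\min\Bigl(\frac{\sqrt n}M,\frac M{\sqrt n}\Bigr)\\
&\leq2\eps n+\frac{12d}{\log(\beta/\alpha)}\int_{-\infty}^\infty e^{-|u|}\,du\,.
\end{align*}
This is (c).\eop

\section{\large Application: Non-normal limit laws}
\label{Section:Application}

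By Corollary~\ref{Corollary:Sums}, $\Lambda$ is the set of all limit laws of $n^{-1/2}\sum_{k=1}^nZ_k$. It is convex and contains $\gamma_0=N(0,I_d)$. Each $\lambda\in\Lambda$ has the marginals $N(0,I_p)$ and $N(0,I_q)$. We show that no further linear identity holds on $\Lambda$. Call $f\in L_2(\gamma_0)$ \textit{additive} if it is almost everywhere the sum of a function of $x\in\RR^p$ and a function of $y\in\RR^q$. Let $\Lambda_b$ be the set of those $\lambda\in\Lambda$ which have a bounded density with respect to $\gamma_0$.

\begin{Theorem}
\label{Theorem:Rich}
Let $f_1,\ldots,f_m\in L_2(\gamma_0)$ be such that no nontrivial linear combination of them is additive. Then the set
\[
\Bigl\{\Bigl(\int f_1\,d\lambda,\ldots,\int f_m\,d\lambda\Bigr):\lambda\in\Lambda_b\Bigr\}
\]
contains a neighbourhood of $(\int f_1\,d\gamma_0,\ldots,\int f_m\,d\gamma_0)$ in $\RR^m$.
\end{Theorem}

In the proof we couple the Haar coefficients of two Brownian motions on neighbouring intervals. Averaging over translated and dilated dyadic grids, in order to obtain an invariant object, is an idea taken from Petermichl's representation of the Hilbert transform \cite{Petermichl}.
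\medskip

\textit{Proof. Step 1.} Let $\sigma$ be uniform on $[0,1)$ and let $\omega_i$, $i\in\ZZ$, be uniform on $\{0,1\}$, all independent. For $j\in\ZZ$ the points of
\[
2^\sigma\Bigl(\sum_{i<j}2^i\omega_i+2^j\ZZ\Bigr)
\]
divide $\RR$ into open intervals of length $2^{\sigma+j}$. Let $\D$ be the collection of all these intervals. Given $\sigma$, the division points of level $j$ form a uniformly distributed coset of $2^{\sigma+j}\ZZ$, and they determine all lower levels by bisection. Since $\sigma$ is uniform modulo one, the law of $\D$ is invariant under translations and dilations.

For $I\in\D$ let $I^+=I+|I|$ be its right neighbour. Let $h_I$ be equal to $|I|^{-1/2}$ on the left half of $I$, to $-|I|^{-1/2}$ on the right half, and to $0$ elsewhere. These Haar functions form an orthonormal basis of $L_2(\RR)$.

Let $\gamma$ be any law on $\RR^p\times\RR^q$ with marginals $N(0,I_p)$ and $N(0,I_q)$. Given $\D$, let the pairs $(\xi_I,\eta_{I^+})$, $I\in\D$, be i.i.d. with law $\gamma$, and put
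\begin{equation}
\label{eq:Haar}
U_t=\sum_{I\in\D}\xi_I\int_0^th_I(u)\,du\,,\qquad V_t=\sum_{I\in\D}\eta_I\int_0^th_I(u)\,du\,.
\end{equation}
Given $\D$, the series converge in $L_2$, and by Parseval's identity each of $U$ and $V$ is a standard Brownian motion. We take continuous versions.
\smallskip

\textit{Step 2.} We show that the law of $W=(U,V)$ lies in $\PP_*$. Passing from $W$ to $W_{s+\cdot}-W_s$ or to $\Theta_cW$ amounts to replacing $\D$ by $\D-s$ or by $c^{-1}\D$. Hence $W$ has stationary increments and is self-similar.

It suffices to verify \eqref{cond:B} given $\D$. Fix $0\leq s<t$, let $\D_s=\{I\in\D:I\subset(-\infty,s)\}$, and let $\B$ be generated by the pairs $(\xi_I,\eta_{I^+})$ with $I\in\D_s$. If $\eta_{I^+}$ has a nonzero coefficient in $V_u$ for some $u\leq s$, then $I^+$ begins before $s$, so $I\in\D_s$. Thus $(V_u)_{u\leq s}$ is $\B$-measurable. Write $U=U^{(1)}+U^{(2)}$, where $U^{(1)}$ is the part of the series over $\D_s$. Then $U^{(1)}$ is $\B$-measurable, $U^{(2)}$ is Gaussian and independent of $\B$, and $U_t-U_s=U^{(2)}_t-U^{(2)}_s$. For $u\leq s$ this increment is uncorrelated with $U_u$ and with $U_u^{(1)}$, hence with $U_u^{(2)}$. It is therefore independent of $\B\vee\sigma(U_u^{(2)},u\leq s)$, which proves the first line of \eqref{cond:B}.

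If $\xi_I$ has a nonzero coefficient in $U_u-U_t$ for some $u\geq t$, then $I$ ends after $t$, so $I^+\subset(t,\infty)$. The same argument, with the pairs for which $I^+\subset(t,\infty)$ and with $V$ in place of $U$, proves the second line.
\smallskip

\textit{Step 3.} Put $a_I=\int_0^1h_I(u)\,du$, so that $|a_I|\leq1$. The function $t\mapsto\int_{-\infty}^th_I(u)\,du$ is positive on $I$ and zero elsewhere. Consequently $a_Ia_{I^+}\neq0$ if and only if $I$ belongs to
\[
\I=\{I\in\D:0\in I,\ 1\in I^+\}\,,
\]
and $a_I<0<a_{I^+}$ for $I\in\I$. Let $N$ be the cardinality of $\I$. This set contains at most one interval of each length, and none of length at most $1/2$. If it contains one of length $L$, then a division point of that level lies in $(0,1)$, which given $\sigma$ has probability at most $1/L$. As $N\geq k$ requires a length greater than $2^{k-2}$, we get $P(N\geq k)\leq2^{3-k}$ and so $E((3/2)^N)<\infty$. Moreover $N\geq1$ whenever a division point of level $0$ lies in $(0,1)$, so $P(N\geq1)>0$. It follows that the numbers
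\begin{equation}
\label{eq:multipliers}
c(k,l)=E\sum_{I\in\I}a_I^k\,a_{I^+}^l\,,\quad k,l\in\NN\,,\qquad\text{are bounded and nonzero.}
\end{equation}

\textit{Step 4.} Let $H_{\mathbf k}(x)H_{\mathbf l}(y)$, with $\mathbf k\in\NN_0^p$ and $\mathbf l\in\NN_0^q$, be the orthonormal Hermite basis of $L_2(\gamma_0)$, and write $\hat f(\mathbf k,\mathbf l)$ for the coefficients of $f$. Let $\N$ be the closed span of the basis elements with $\mathbf k\neq0$ and $\mathbf l\neq0$. Its orthogonal complement consists of the additive functions. The projection onto $\N$ is $g\mapsto g-E(g|x)-E(g|y)+E(g)$, with expectations under $\gamma_0$. It preserves boundedness, so the bounded elements are dense in $\N$.

Let $g\in\N$ with $|g|\leq1$, and let $|\tau|\leq1/2$. Then $\gamma=(1+\tau g)\gamma_0$ has the marginals required in Step~1. Let $\lambda_\tau\in\Lambda$ be the corresponding law of $W_1$, and let $E_0$ refer to the model \eqref{eq:Haar} with $\gamma=\gamma_0$. For $I\notin\I$ at most one of $\xi_I$ and $\eta_{I^+}$ enters $W_1$, so the law of such a pair may be replaced by $\gamma_0$ without changing $\lambda_\tau$. Hence
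\[
\int f\,d\lambda_\tau=E_0\Bigl(f(W_1)\prod_{I\in\I}\bigl(1+\tau g(\xi_I,\eta_{I^+})\bigr)\Bigr)\,.
\]
Under $E_0$ the vector $W_1$ has law $\gamma_0$ and is independent of $\D$. The product is at most $(3/2)^N$, so $\lambda_\tau\in\Lambda_b$ and the formula holds for all $f\in L_2(\gamma_0)$. The product differs from $1+\tau\sum_{I\in\I}g(\xi_I,\eta_{I^+})$ by at most $4\tau^2(3/2)^N$, so we may differentiate at $\tau=0$ under the expectation.

Under $E_0$ and given $\D$, the pairs $(U_1,\xi_I)$ and $(V_1,\eta_{I^+})$ are independent and Gaussian, with cross-covariances $a_II_p$ and $a_{I^+}I_q$. Mehler's formula and Fubini's theorem therefore give
\begin{equation}
\label{eq:derivative}
\frac d{d\tau}\Big|_{\tau=0}\int f\,d\lambda_\tau=\sum_{\mathbf k\neq0,\,\mathbf l\neq0}c(|\mathbf k|,|\mathbf l|)\,\hat f(\mathbf k,\mathbf l)\,\hat g(\mathbf k,\mathbf l)\,,
\end{equation}
where $|\mathbf k|$ is the sum of the entries of $\mathbf k$.

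The set in the theorem is convex and contains the point belonging to $\gamma_0$. Suppose this point is not interior. A supporting hyperplane then yields a nontrivial linear combination $f$ of $f_1,\ldots,f_m$ with $\int f\,d\lambda\leq\int f\,d\gamma_0$ for all $\lambda\in\Lambda_b$. So \eqref{eq:derivative} vanishes for every $g$ as above, and by density its right-hand side vanishes for all $g\in\N$. By \eqref{eq:multipliers}, $f$ is orthogonal to $\N$. Thus $f$ is additive, contrary to the assumption.\eop

As a consequence, the separate central limit theorems for the two groups of components cannot be extended to any other bounded continuous test function.

\begin{Corollary}{\rm(}Optimality of the separate limit theorems{\rm)}
\label{Corollary:Optimal}
Fix $\mu$ and $\nu$. For a bounded continuous $f:\RR^p\times\RR^q\to\RR$ the following are equivalent.
\smallskip

{\rm(i)} $Ef(n^{-1/2}\sum_{k=1}^nZ_k)\to\int f\,d\gamma_0$ for every standard FR-sequence $Z$.

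{\rm(ii)} The same holds for every Bernoulli $(\mu,\nu)$-sequence $Z$ for which the covariance matrix of $n^{-1/2}\sum_{k=1}^nZ_k$ converges to $I_d$.

{\rm(iii)} $f(x,y)=f(x,0)+f(0,y)-f(0,0)$ for all $x$ and $y$.
\end{Corollary}

\textit{Proof.} Theorem~\ref{Theorem:Necessity} gives (iii)\,$\Rightarrow$\,(i), and (i)\,$\Rightarrow$\,(ii) is trivial. Assume that (iii) fails. A continuous additive function $h$ satisfies $h(x,y)-h(x,y')-h(x',y)+h(x',y')=0$ almost everywhere, hence everywhere. If $cf(x,y)+x^TBy$ is additive, then taking $x'=0$ and $y'=0$ shows that $x^TBy$ is bounded. So $B=0$, and then $c=0$.

Theorem~\ref{Theorem:Rich} thus applies to $f$ and the products $x_iy_j$. It yields $\lambda\in\Lambda$ with covariance matrix $I_d$ and $\int f\,d\lambda\neq\int f\,d\gamma_0$. Let $Z$ be the sequence which Corollary~\ref{Corollary:Sums} provides for $\lambda$. Since $E\lVert S_nZ(1)\rVert^2=d=\int\lVert z\rVert^2\,d\lambda(z)$, the variables $\lVert S_nZ(1)\rVert^2$ are uniformly integrable. Hence the covariance matrices converge to $I_d$, and (ii) fails.\eop

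\begin{Examples}
Let $p=q=1$, and let $\mu=\nu$ be the uniform distribution on $\{-1,1\}$. For a $(\mu,\nu)$-sequence both $\sum X_k$ and $\sum Y_k$ are then simple random walks.
\smallskip

1. Let $U$ be a Brownian motion and $V=\chi U$ with an independent fair sign $\chi$. The law of $(U,V)$ lies in $\PP_*$. Hence there is a Bernoulli $(\mu,\nu)$-sequence with
\[
\frac1{\sqrt n}\sum_{k=1}^n(X_k+Y_k)\to\frac12\,\delta_0+\frac12\,N(0,4)\quad\text{mixing as }n\to\infty\,.
\]
So ergodicity no longer excludes a random covariance in the limit, as it does in Corollary~3.3 of \cite{HL}.
\smallskip

2. Apply Theorem~\ref{Theorem:Rich} to $xy$, $xy^2$ and $x^2y$. It yields a limit law under which the first two have mean zero and the third does not. The corresponding limit of $n^{-1/2}\sum_{k=1}^n(X_k+Y_k)$ has a nonzero third moment, so it is not a variance mixture of centered normal laws. In the same way, for every $r$ there is a non-normal $\lambda\in\Lambda$ whose moments up to order $r$ are those of $\gamma_0$.
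\smallskip

3. Not every law with standard normal marginals is a limit, even along a subsequence. Suppose that $P^W\in\PP$ and $V_1=g(U_1)$ for a measurable $g$ with Hermite coefficients $\hat g(k)$. By stationarity of the increments, $V_{3/2}-V_{1/2}=g(U_{3/2}-U_{1/2})$. Computing the covariance with $V_1$ by Mehler's formula gives $1/2=\sum_{k\geq1}2^{-k}\hat g(k)^2$, while $\sum_{k\geq1}\hat g(k)^2=1$. Therefore $V_1=U_1$ almost surely or $V_1=-U_1$ almost surely.\hfill$\Box$
\end{Examples}
\bigskip

{\bf\large Appendix}
\bigskip

\setcounter{Theorem}{0}
\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}

The space $C$ is complete and separable with diameter at most one. Hence $\rho\leq1$, and $\rho$ metrizes weak convergence; see \cite{Dudley}, Theorem~11.3.3. By its definition $\rho$ is convex in each argument, and $\rho(P^W,P^{W'})\leq E|W-W'|_*$ for $W$ and $W'$ on one probability space. The map $(c,w)\mapsto\Theta_cw$ is continuous on $(0,\infty)\times C$, and so $(c,Q)\mapsto\Theta_cQ$ is continuous too.

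\begin{Lemma}
The set $\PP$ is compact, is closed under mixtures, and satisfies $\Theta_c\PP=\PP$ for all $c>0$. The set $\PP_*$ is compact and convex and contains the $d$-dimensional Wiener measure.
\end{Lemma}

\textit{Proof.} Under every $Q\in\PP$ both $U$ and $V$ are standard Brownian motions, so $\PP$ is tight. The first line of \eqref{cond:B} is equivalent to the identities \eqref{eq:linear}, each of which has the form $\int\Psi\,dQ=0$ with a bounded continuous $\Psi$ on $C$. The second line of \eqref{cond:B} and stationarity of the increments are expressed by identities of the same form. Hence $\PP$ is weakly closed and closed under mixtures, and it is compact by Prokhorov's theorem. The defining properties are invariant under Brownian scaling. Finally, $\PP_*$ is the set of common fixed points of the continuous affine maps $\Theta_c$, and Wiener measure is one of them.\eop

\begin{thebibliography}{99}

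\bibitem{AW} Aaronson, J., Weiss, B.: Distributional limits of positive, ergodic stationary processes and infinite ergodic transformations. arXiv:1604.03218 (2016)

\bibitem{Billingsley} Billingsley, P.: Convergence of Probability Measures. Wiley, New York (1968)

\bibitem{Burke} Burke, P.J.: The output of a queuing system. Oper. Res. 4, 699--704 (1956)

\bibitem{DHN} Diaconis, P., Holmes, S., Neal, R.M.: Analysis of a nonreversible Markov chain sampler. Ann. Appl. Probab. 10, 726--752 (2000)

\bibitem{Dudley} Dudley, R.M.: Real Analysis and Probability. Cambridge University Press, Cambridge (2002)

\bibitem{Eagleson} Eagleson, G.K.: Some simple conditions for limit theorems to be mixing. Theory Probab. Appl. 21, 637--642 (1976)

\bibitem{GLV} Giraudo, D., Lesigne, E., Voln\'y, D.: What can be the limit in the CLT for a field of martingale differences? arXiv:2405.14447 (2024)

\bibitem{Gustafson} Gustafson, P.: A guided walk Metropolis algorithm. Stat. Comput. 8, 357--364 (1998)

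\bibitem{HLbook} H\"ausler, E., Luschgy, H.: Stable Convergence and Stable Limit Theorems. Springer, Cham (2015)

\bibitem{HL} H\"ausler, E., Luschgy, H.: On stable central limit theorems for multivariate discrete-time martingales. arXiv preprint (July 2024)

\bibitem{Kallenberg} Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)

\bibitem{LPP} Longla, M., Peligrad, C., Peligrad, M.: On functional CLT for reversible Markov chains with nonlinear growth of the variance. arXiv:1112.2751 (2011)

\bibitem{LZ} Lyons, T.J., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Ast\'erisque 157--158, 249--271 (1988)

\bibitem{Petermichl} Petermichl, S.: Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. C. R. Acad. Sci. Paris S\'er. I Math. 330, 455--460 (2000)

\bibitem{TW} Thouvenot, J.-P., Weiss, B.: Limit laws for ergodic processes. Stoch. Dyn. 12, no.~1 (2012)

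\bibitem{Villani} Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)

\bibitem{Volny90} Voln\'y, D.: On limit theorems and category for dynamical systems. Yokohama Math. J. 38, 29--35 (1990)

\bibitem{Volny26} Voln\'y, D.: On convergence to non normal laws for ergodic random fields. arXiv:2605.31085 (2026)

\bibitem{Wu} Wu, L.: Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. Ann. Inst. H. Poincar\'e Probab. Statist. 35, 121--141 (1999)

\end{thebibliography}

\end{document}
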